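\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}\newcommand{\cS}{\mathcal S}\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}\newcommand{\cN}{\mathcal N}\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}\newcommand{\cM}{\mathcal M}\newcommand{\cQ}{\mathcal Q}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bK}{\mathbf K}
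\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\dist}{dist}

\title{Linear Mean-Field Zero-Sum Games with Non-Quadratic State Payoffs under a Riccati Condition: Polynomial Cost for One Brownian Motion, Quasi-Polynomial Cost for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing saddle points of infinite-horizon mean-field zero-sum stochastic differential games beyond the linear-quadratic case. The dynamics are linear, and both players may control a degenerate diffusion. The payoff is quadratic plus a black-box function of time, the state and its mean, with Lipschitz gradient. We assume that the coupled game Riccati equations have stabilizing solutions over a range of state weights larger than the curvature of this function, and we take three of these solutions as input. For one Brownian motion, a randomized iteration computes the value and evaluates the saddle strategies to accuracy $\eps$ with $\eps^{-C}$ payoff queries. For any fixed number of Brownian motions, $\exp(C\log^2(1/\eps))$ queries suffice. The constant $C$ depends on norm and stability bounds and on the number of Brownian motions, but not on the state or control dimension. The second bound is optimal up to the value of $C$: with two Brownian motions, every randomized algorithm needs $\exp(c\log^2(1/\eps))$ queries in the worst case, even for strongly convex one-player problems of dimension at most $1/\eps$.
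\end{abstract}

\section{Introduction}

Mean-field stochastic differential equations describe a typical member of a large interacting population. For linear dynamics and quadratic payoffs, the associated zero-sum games are governed by Riccati equations. In an infinite horizon, Sun, Yong and Zhang \cite{SYZ} characterized closed-loop saddle points through stabilizing solutions, and Li, Shi and Yong \cite{LSY} treated the mean-field case. Iterative methods for such equations were developed in \cite{LFAR,FA,DI}. Wang \cite{W25,W26} extended them to games in which both players control the diffusion, with several Brownian motions and, in \cite{W26}, with mean-field terms.

This paper asks whether saddle points of the model in \cite{W26} remain computable in high dimension when the state payoff is no longer quadratic. The pair of Riccati matrices is then replaced by a function on a space of probability measures, and the formal dynamic programming equation is a degenerate, fully nonlinear Isaacs equation.

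The closest complexity results come from the multilevel Picard method \cite{EHJK,HJKNW,GJW}. It has polynomial cost for semilinear heat equations \cite{HJKNW}, for a class of uncontrolled McKean--Vlasov equations \cite{HKN}, and for discrete-time Bellman equations with finitely many actions \cite{BJKK}. The standard scheme can suffer from the curse of dimensionality for a Hamilton--Jacobi--Bellman equation \cite{HN}; see \cite{PT} for a recent positive result on gradient-dependent semilinear equations. Convergent schemes are also known for fully nonlinear equations \cite{FTW} and for mean-field forward-backward systems \cite{Me}. These results do not give dimension-free cost bounds for the games considered here.

We use the stabilizing Riccati solution as a preconditioner for the non-quadratic game. Our hypothesis is that the coupled Riccati equations of \cite{W26} stay solvable when the state weight $Q$ is replaced by $Q+\lambda I$, for all $|\lambda|\le\mu$. The added state payoff may be any function whose gradient, lifted to processes, is Lipschitz with constant less than $\mu$. No convexity, higher smoothness, ellipticity or discounting is required. Under this hypothesis, stated precisely as (H1)--(H3) below, the contributions are the following.

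\begin{itemize}
\item \emph{Polynomial cost for one Brownian motion.} Given three Riccati solutions, the value and the saddle strategies are computed with $\eps^{-C}$ payoff queries, independently of the dimension. The arithmetic cost has one further factor, cubic in the dimension. The same holds for several Brownian motions under the algebraic condition \eqref{iso} (Theorem \ref{main}(b)).
\item \emph{Quasi-polynomial cost for the full model.} For any fixed number of Brownian motions, with no structural condition on the diffusion, $\exp(C\log^2(1/\eps))$ queries suffice (Theorem \ref{main}(a)). This rests on a dimension-free estimate for the time regularity of the saddle control (Proposition \ref{reg}).
\item \emph{A matching lower bound.} With two Brownian motions, every randomized algorithm needs $\exp(c\log^2(1/\eps))$ queries for some time-dependent payoff in dimension at most $1/\eps$ (Theorem \ref{lower}). Thus no method for the full model has cost polynomial in both the dimension and $1/\eps$.
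\end{itemize}

In the Riccati equations, passing from one Brownian motion to several only adds a summation sign. For non-quadratic payoffs, it changes the order of complexity.

Several ideas come from earlier work. The contraction across a spectral gap is that of Dolph \cite{Do} and Amann \cite{Am}. The telescoping over iterates is that of \cite{EHJK,GJW}. The use of Malliavin derivatives to obtain time regularity goes back to Zhang \cite{Zh}. The lower bound combines hidden random directions, as in \cite{NY,CDHS}, with a tree of subproblems resembling recursive Fourier sampling \cite{BV}.

Section \ref{pre} formulates the game and the model of computation. Section \ref{res} establishes the structural properties and analyzes the iterations. Section \ref{ex} constructs the example that proves the lower bound.

\section{Preliminary}\label{pre}

\subsection{Notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix.
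\item $W=(W_1,\dots,W_r)$ is the canonical Brownian motion on Wiener space $\Omega$, with augmented filtration $(\mathcal F_t)$.
\item $\cH$ is the Hilbert space of progressively measurable processes with $\|g\|^2=\E\int_0^\infty|g|^2dt<\infty$. The dimension of the values is clear from the context. We also write $\E$ for the orthogonal projection $g\mapsto\E g(\cdot)$, and put $\iota g=(g-\E g,\E g)$ and $\cE g=(g,\E g)$.
\item For a mesh $h\le1/2$ with $1/h$ an integer, $t_k=kh$, $I_k=[t_k,t_{k+1})$, $\Delta_kW=W(t_{k+1})-W(t_k)$ and $\E_k=\E[\,\cdot\mid\mathcal F_{t_k}]$. The orthogonal projection $\Pi_h$ onto adapted step processes is given by $\Pi_hg=h^{-1}\E_k\int_{I_k}g\,dt$ on $I_k$. It commutes with $\E$ and with constant matrices.
\item For a square-integrable function $g$ from $[0,\infty)$ to a Hilbert space,
\[
\|g\|_B=\|g\|+\sup_{0<h\le1}h^{-1/4}\|g(\cdot+h)-g\|.
\]
A process in $\cH$ is regarded as a function with values in $L^2(\Omega)$.
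\end{itemize}

\subsection{Mean-Field Zero-Sum Games with a Non-Quadratic State Payoff}

The state $X$ takes values in $\R^n$ and solves
\begin{equation}\label{state}
dX=\{AX+\bar A\E X+Bu+\bar B\E u\}dt+\sum_{l=1}^r\{C_lX+\bar C_l\E X+D_lu+\bar D_l\E u\}dW_l,\qquad X(0)=x.
\end{equation}
The control $u=(u_1,u_2)$ takes values in $\R^m$. It is \emph{admissible} if $u,X\in\cH$. Player 1 chooses $u_1$ to maximize, and Player 2 chooses $u_2$ to minimize,
\begin{equation}\label{pay}
\begin{aligned}
J_f(u)=\E\int_0^\infty\big\{&\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+\ip{\bar Q\E X}{\E X}\\
&+2\ip{\bar S\E X}{\E u}+\ip{\bar R\E u}{\E u}+2f(t,X,\E X)\big\}dt,
\end{aligned}
\end{equation}
where $Q,\bar Q,R,\bar R$ are symmetric. The case $f=0$ is the game of \cite{W26}.

Write $\hat A=A+\bar A$, and similarly for the other coefficients. Put
\begin{align*}
R(P)&=R+\textstyle\sum_lD_l^\top PD_l,& S(P)&=B^\top P+\textstyle\sum_lD_l^\top PC_l+S,\\
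\hat R(P)&=\hat R+\textstyle\sum_l\hat D_l^\top P\hat D_l,&\hat S(\hat P,P)&=\hat B^\top\hat P+\textstyle\sum_l\hat D_l^\top P\hat C_l+\hat S.
\end{align*}
For $\lambda\in\R$, consider the coupled algebraic Riccati equations for symmetric $P,\hat P$:
\begin{equation}\label{are}
\begin{cases}
PA+A^\top P+\sum_lC_l^\top PC_l+Q+\lambda I-S(P)^\top R(P)^{-1}S(P)=0,\\
\hat P\hat A+\hat A^\top\hat P+\sum_l\hat C_l^\top P\hat C_l+\hat Q+\lambda I-\hat S(\hat P,P)^\top\hat R(P)^{-1}\hat S(\hat P,P)=0,\\
R_{11}(P)\prec0,\quad\hat R_{11}(P)\prec0,\quad R_{22}(P)\succ0,\quad\hat R_{22}(P)\succ0.
\end{cases}
\end{equation}
The blocks correspond to the two players. Let $K=-R(P)^{-1}S(P)$, $\hat K=-\hat R(P)^{-1}\hat S(\hat P,P)$ and $\bK=(K,\hat K)\in\R^{m\times2n}$. We write $\bK_i$ for the rows of Player $i$. With $Y=\iota X$ and $u=\bK Y+v$, equation \eqref{state} becomes
\begin{equation}\label{aug}
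dY=(\bA Y+\bB w)dt+\sum_l(\bC_lY+\bD_lw)dW_l,
\end{equation}
where $w=\iota v$, $Y(0)=(0,x)$, $\bA=\diag(A+BK,\hat A+\hat B\hat K)$, $\bB=\diag(B,\hat B)$, and
\[
\bC_l=\begin{pmatrix}C_l+D_lK&\hat C_l+\hat D_l\hat K\\0&0\end{pmatrix},\qquad
\bD_l=\begin{pmatrix}D_l&\hat D_l\\0&0\end{pmatrix}.
\]
The solution $(P,\hat P)$ is \emph{stabilizing} if \eqref{aug} with $w=0$ is mean-square stable. Equivalently, some $\Sigma\succ0$ satisfies
\begin{equation}\label{lyap}
\Sigma\bA+\bA^\top\Sigma+\sum_l\bC_l^\top\Sigma\bC_l=-I.
\end{equation}

We make the following assumptions.
\begin{itemize}
\item[(H1)] For some $\mu>0$, system \eqref{are} has a stabilizing solution $(P^\lambda,\hat P^\lambda)$ for every $|\lambda|\le\mu$.
\item[(H2)] The function $f$ is Borel, $f(t,\cdot)\in C^1(\R^{2n})$, $f(t,0)=0$ and $\nabla f(t,0)=0$. The gradient $\nabla f(t,\cdot)$ is Lipschitz uniformly in $t$. The lifted gradient
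\[
\phi(X)=\cE^*\nabla f(\cE X)=f_x(\cdot,X,\E X)+\E f_{\bar x}(\cdot,X,\E X)
\]
is Lipschitz on $\cH$ with constant $L<\mu$.
\item[(H3)] The number $\Lambda\ge2$ satisfies $L\le\kappa\mu$, where $\kappa=1-1/\Lambda$. It bounds $\mu$, $|x|$, the Lipschitz constant of $\nabla f$, and the norms of the matrices in \eqref{state}--\eqref{pay}. For all $|\lambda|\le\mu$, it also bounds the norms of $P^\lambda,\hat P^\lambda,\Sigma^\lambda$ and of the inverses of $R(P^\lambda)$, $\hat R(P^\lambda)$, $R_{ii}(P^\lambda)$, $\hat R_{ii}(P^\lambda)$, $i=1,2$.
\end{itemize}
A superscript $\lambda$ marks objects built from $(P^\lambda,\hat P^\lambda)$, and is omitted when $\lambda=0$. \emph{The constants $C,c>0$ depend only on $\Lambda$ and $r$.} They may change from line to line.

If $f$ does not depend on the mean, one may take for $L$ the Lipschitz constant of $f_x$. The non-quadratic term need not be small. For example, a normalized state payoff $q(x)$ with $\alpha I\preceq\frac12\nabla^2q\preceq\beta I$ satisfies (H1)--(H2) whenever the quadratic games with state payoff $s|x|^2$ have stabilizing solutions for all $s$ in a neighborhood of $[\alpha,\beta]$.

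For the polynomial bound we shall also assume that, for some matrix $M_0$,
\begin{equation}\label{iso}
D_lR(P)^{-1}D_{l'}^\top=\delta_{ll'}M_0,\qquad1\le l,l'\le r.
\end{equation}
This always holds when $r=1$. It also holds when all $D_l$ vanish.

\subsection{Some useful results}

\begin{lemma}\label{lin}
Let $|\lambda|\le\mu$.
\begin{itemize}
\item[(i)] Let $Y$ solve \eqref{aug}, built from $(P^\lambda,\hat P^\lambda)$, with any $w\in\cH$ and $Y(0)=y\in\R^{2n}$. Put $\ell=|y|+\|w\|$. Then $\|Y\|\le C\ell$ and, for $h\le1$,
\[
\|Y(\cdot+h)-Y\|^2+\sum_k\E\int_{I_k}|Y(t)-Y(t_k)|^2dt\le Ch\ell^2.
\]
If $w=0$, then $\E|Y(t)|^2\le Ce^{-ct}|y|^2$.
\item[(ii)] The map $u\mapsto e=u-\bK^\lambda\iota X$ is a bijection from the admissible controls onto $\cH$, and
\begin{equation}\label{square}
J_0(u)+\lambda\|X\|^2=\ip{\hat P^\lambda x}{x}+\ip{\cR^\lambda e}{e},\qquad
\cR^\lambda=R(P^\lambda)(I-\E)+\hat R(P^\lambda)\E.
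\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Testing \eqref{lyap} on an eigenvector of $\Sigma$ gives $\Sigma\succeq I/(2|\bA|)$. By It\^o's formula,
$\frac d{dt}\E\ip{\Sigma Y}{Y}\le-\frac12\E|Y|^2+C\E|w|^2$. This gives the bound on $\|Y\|$ and the decay. The drift and diffusion of $Y$ therefore have norm at most $C\ell$, and the It\^o isometry gives the increment bounds.

The bijection in (ii) follows from (i). For \eqref{square}, differentiate $\E\ip{\diag(P^\lambda,\hat P^\lambda)Y}{Y}$ and complete the squares using \eqref{are}, as in \cite{LSY}. The boundary term tends to zero along a sequence of times because $Y\in\cH$.
\end{proof}

Let $\cL^\lambda w$ be the solution of \eqref{aug} with $Y(0)=0$. For $z\in L^2(\mathcal F_s)$, let $\cU_sz\in\cH$ vanish before time $s$ and solve \eqref{aug} afterwards, with $\lambda=0$, $w=0$ and $Y(s)=z$. Lemma \ref{lin} and the flow property give
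\begin{equation}\label{U}
\|\cU_sz\|\le C\|z\|,\qquad\|\cU_{s+h}z-\cU_sz\|\le C\sqrt h\,\|z\|\quad(h\le1).
\end{equation}

\begin{lemma}\label{back}
For $g\in\cH$, the process $\eta(s)=\cU_s^*g$ satisfies
\begin{equation}\label{bsde}
d\eta=-\Big(\bA^\top\eta+\sum_l\bC_l^\top\zeta_l+g\Big)dt+\sum_l\zeta_l\,dW_l,\qquad
\cL^*g=\bB^\top\eta+\sum_l\bD_l^\top\zeta_l.
\end{equation}
Moreover, $\|\eta\|+\|\zeta\|\le C\|g\|$, and $\|\eta(\cdot+h)-\eta\|\le C\sqrt h\,\|g\|$ for $h\le1$.
\end{lemma}

\begin{proof}
First let $g$ have bounded time support, and take the solution of the linear backward equation that vanishes for large times. It\^o's formula for $\ip\eta Y$ identifies $\cU_s^*g$ and $\cL^*g$. The decay in Lemma \ref{lin} gives
$\|\eta(s)\|\le C\int_s^\infty e^{-c(t-s)}\|g(t)\|dt$, so $\|\eta\|\le C\|g\|$. It\^o's formula for $|\eta|^2$ then bounds $\|\zeta\|$, and the equation bounds the increments. The general case follows by density.
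\end{proof}

\begin{lemma}\label{besov}
\begin{itemize}
\item[(i)] Let $\cM_s$, $s\ge0$, be a strongly measurable family of operators between Hilbert spaces. Suppose that $\|\cM_s\|\le1$ and $\int_0^\infty\|(\cM_{s+h}-\cM_s)z\|^2ds\le h\|z\|^2$ for all $z$ and $h\le1$. Then the function $s\mapsto\cM_sg(s)$ has $B$-norm at most $C\|g\|_B$.
\item[(ii)] For $v\in\cH$, $\|v-\Pi_hv\|\le Ch^{1/4}\|v\|_B$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_j$ be obtained by averaging $g$ over dyadic intervals of length $2^{-j}$. Then
\[
\|g-a_j\|^2\le2^j\int_0^{2^{-j}}\|g(\cdot+s)-g\|^2ds\le2^{-j/2}\|g\|_B^2.
\]
Hence $g=\sum_{j\ge0}g_j$, where $g_j$ is constant on these intervals and $\|g_j\|\le3\cdot2^{-j/4}\|g\|_B$. Applying the hypothesis to each value of $g_j$ gives
\[
\int_0^\infty\|(\cM_{s+h}-\cM_s)g_j(s)\|^2ds\le\min(4,2^jh)\|g_j\|^2.
\]
Now (i) follows from $\sum_j2^{-j/4}\min(4,2^jh)^{1/2}\le Ch^{1/4}$.

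The same sum gives $\|v1_{I_0}\|\le Ch^{1/4}\|v\|_B$. Approximate $v$ by zero on $I_0$, and on $I_k$, $k\ge1$, by its average over $I_{k-1}$. This is an adapted step process. Its squared error outside $I_0$ is at most $h^{-1}\int_0^{2h}\|v(\cdot+s)-v\|^2ds$, which proves (ii).
\end{proof}

We now describe the model of computation. A \emph{query} is an evaluation of $(f,\nabla f)$ at one point. The \emph{seed} of an algorithm consists of finitely many uniform variables and Brownian paths, independent of each other and of $W$. An \emph{operation} is a query, a reading of a path at one time, or a block of at most $(n+m)^3$ steps of real arithmetic. Seed paths need only be generated at the times where they are read, by Brownian interpolation. Up to a constant, this at most squares the operation count, which does not affect our bounds.

Processes are represented by Borel functions $g(t,\omega)$ that depend only on $t$ and $\omega|_{[0,t]}$. A \emph{randomized process} also depends on a seed, and $\tn g^2$ denotes the mean of $\|g\|^2$ over the seed. It has \emph{size} at most $N$ if it is bounded by $N$, vanishes for $t>N$, and can be evaluated at any $(t,\omega)$ in $N$ operations.

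\begin{definition}
A \emph{sampler} of size at most $N$ is a rule
\[
(\tilde Tg)(t,\omega)=\sum_{i\le N}a_i\,g(s_i,\omega_i),\qquad|a_i|\le N,\quad|s_i-t|\le N.
\]
The matrices $a_i$, times $s_i$ and paths $\omega_i$ depend only on the seed, $t$ and $\omega|_{[0,t]}$. Each of $a_i$, $s_i$ and $\omega_i(s)$ is computable in $N$ operations. The sampler has \emph{accuracy} $\delta$ for a bounded operator $T$ if $\tn{\tilde Tg-Tg}\le\delta\|g\|$ for every $g$. The same terms apply to adapted sequences, with counting measure on the grid $\{t_k\}$.
\end{definition}

A sampler of size $N$, applied to a process of size $N'$, gives a process of size at most $CN^2N'$. By conditioning, the accuracy bound also holds for a randomized $g$ with an independent seed. In particular, independent samplers of accuracy $\delta$ for $T_1$ and $T_2$ compose to a sampler of accuracy $\delta(\|T_1\|+\|T_2\|+\delta)$ for $T_1T_2$. Its size is polynomial in the two sizes.

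\section{The Main Results}\label{res}

Assumptions (H1)--(H3) are in force throughout this section.

\subsection{Structural Analysis of the Game}

Parametrize the admissible controls by $u=\bK\iota X+v$, $v\in\cH$. Then
\[
X=X^0+\cS v,\qquad\cS=(I,I)\cL\iota,
\]
where $X^0$ is the state for $v=0$. Define the self-adjoint operators
\[
\cK=\cS\cR^{-1}\cS^*,\qquad\cK_h=\cS\Pi_h\cR^{-1}\cS^*.
\]

\begin{proposition}\label{gap}
We have $\|\cK\|\le1/\mu$, and $\|\cK_h\|\le1/\mu$ for $h\le c$.
\end{proposition}

\begin{proof}
Let $|\lambda|\le\mu$. Comparing \eqref{square} for $0$ and for $\lambda$, with $x=0$, gives
\begin{equation}\label{factor}
\mathcal A_\lambda:=\cR+\lambda\cS^*\cS=T_\lambda^*\cR^\lambda T_\lambda,
\end{equation}
where $T_\lambda=I+(\bK-\bK^\lambda)\cL\iota$ and $T_\lambda^{-1}=I+(\bK^\lambda-\bK)\cL^\lambda\iota$. Hence $I+\lambda\cR^{-1}\cS^*\cS$ is invertible, and so is $I+\lambda\cK$. The spectrum of $\cK$ therefore lies in $(-1/\mu,1/\mu)$.

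Lemma \ref{lin}(i) gives
\[
\|(I-\Pi_h)T_\lambda^{\pm1}g\|\le\|(I-\Pi_h)g\|+C\sqrt h\,\|g\|.
\]
For $v$ in the range of $\Pi_h$, put $v'=T_\lambda^{-1}(\cR^\lambda)^{-1}T_\lambda v$. Then $\|v'\|\le C\|v\|$ and $\|v'-\Pi_hv'\|\le C\sqrt h\,\|v\|$. Since $\ip{\mathcal A_\lambda v}{v'}=\|T_\lambda v\|^2$, we obtain
\[
\ip{\mathcal A_\lambda v}{\Pi_hv'}\ge(c-C\sqrt h)\|v\|^2.
\]
For small $h$, the self-adjoint compression of $\mathcal A_\lambda$ to the range of $\Pi_h$ is thus invertible. The first argument now applies with $\cS\Pi_h$ in place of $\cS$.
\end{proof}

By (H3), the map $X\mapsto X^0-\cK\phi(X)$ is a $\kappa$-contraction. Let $X^*$ be its fixed point, and set
\[
v^*=-\cR^{-1}\cS^*\phi(X^*),\qquad u^*=\bK\iota X^*+v^*,\qquad V=J_f(u^*).
\]
The state of $u^*$ is $X^*$, and $\|X^*\|\le C$. Define the \emph{offsets}
\[
v_1^\circ=u_1^*-\bK_1^{-\mu}\iota X^*,\qquad v_2^\circ=u_2^*-\bK_2^{\mu}\iota X^*.
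\]

\begin{proposition}\label{saddle}
The control $u^*$ is the unique admissible stationary point of $J_f$. For every admissible $u$, with state $X$,
\begin{align*}
u_1=\bK_1^{-\mu}\iota X+v_1&\quad\Longrightarrow\quad J_f(u)\ge V-C\|v_1-v_1^\circ\|^2,\\
u_2=\bK_2^{\mu}\iota X+v_2&\quad\Longrightarrow\quad J_f(u)\le V+C\|v_2-v_2^\circ\|^2.
\end{align*}
With $Z^*=\cE X^*$ and $Z^0=\cE X^0$,
\begin{equation}\label{value}
V=\ip{\hat Px}{x}+\E\int_0^\infty\big\{\ip{\nabla f(t,Z^*)}{Z^0-Z^*}+2f(t,Z^*)\big\}dt.
\end{equation}
\end{proposition}

Thus the two feedback strategies with offsets $v_i^\circ$ form a saddle point against all admissible deviations, and their outcome is $u^*$. We call $V$ the value. The offsets are adapted processes and depend on $x$.

\begin{proof}
Put $F(X)=\E\int_0^\infty f(t,\cE X)dt$, whose gradient is $\phi$. By \eqref{square},
\[
J_f(u)=\ip{\hat Px}{x}+\ip{\cR v}{v}+2F(X^0+\cS v).
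\]
Stationarity means $\cR v+\cS^*\phi(X)=0$, and the only solution is $v^*$. Formula \eqref{value} follows from $\ip{\cR v^*}{v^*}=\ip{\phi(X^*)}{X^0-X^*}$.

Let $d=v-v^*$. Taylor's formula gives $|J_f(u)-V-\ip{\cR d}{d}|\le\mu\|\cS d\|^2$. With $e^\pm=T_{\pm\mu}d$, identity \eqref{factor} yields
\[
\ip{\cR^{-\mu}e^-}{e^-}\le J_f(u)-V\le\ip{\cR^\mu e^+}{e^+}.
\]
If Player 2 uses the stated strategy, then $e_2^+=v_2-v_2^\circ$. The first diagonal block of $\cR^\mu$ is at most $-I/\Lambda$, so the right side is at most $C\|e_2^+\|^2$. The other inequality is symmetric.
\end{proof}

The control $v^*$ contains a martingale integrand, so its time regularity does not follow from Lemma \ref{lin}. We obtain it by measuring the regularity of a Malliavin derivative in its \emph{differentiation time}. A Lipschitz nonlinearity preserves this regularity in every dimension.

\begin{proposition}\label{reg}
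$\|v^*-\Pi_hv^*\|\le Ch^c$.
\end{proposition}

\begin{proof}
Let $\partial_s^l$ be the Malliavin derivative with respect to $W_l$ at time $s$; see \cite{Nu}. For a Malliavin differentiable $g\in\cH$, the map $s\mapsto\partial_s^lg$ takes values in $\cH$. Put
\[
[g]=\|g\|+\sum_l\|\partial^l_\cdot g\|_B.
\]
Constant matrices and $\E$ are bounded for both $[\,\cdot\,]$ and $\|\cdot\|_B$.

\textbf{Step 1. The nonlinearity.} Expectations have zero Malliavin derivative. The Lipschitz chain rule, obtained by mollifying $f_x$ and taking a weak limit, gives $\partial_s^l\phi(X)(t)=G(t)\partial_s^lX(t)$. Here $G(t)$ is a random matrix that does not depend on $s$, and $|G(t)|\le\Lambda$. Hence
\begin{equation}\label{r1}
[\phi(X)]\le C[X].
\end{equation}

\textbf{Step 2. The backward operator.} In Lemma \ref{back} we have, for almost every $s$,
\begin{equation}\label{mall}
\zeta_l(s)=\cU_s^*\partial_s^lg,\qquad\partial_s^l\cL^*g=1_{(s,\infty)}\cL^*\partial_s^lg.
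\end{equation}
To check this, take $g(t)=a(t)\mathsf e(t)$, where $\mathsf e(t)=\exp(\int_0^t\gamma\cdot dW-\frac12\int_0^t|\gamma|^2ds)$ and $a,\gamma$ are deterministic, bounded and of bounded support. Then $\eta$ is a deterministic function times $\mathsf e$, and
\[
\zeta_l=\gamma_l\eta,\qquad\partial_s^lg=\gamma_l(s)1_{(s,\infty)}g.
\]
The solution of \eqref{bsde} after time $s$ depends only on $g$ after time $s$, so \eqref{mall} holds. Such $g$ span a dense subspace of the adapted Malliavin differentiable processes for the norm $\|g\|+\|\partial g\|$. Since $\partial$ is closed, \eqref{mall} holds in general.

Lemma \ref{besov}(i) applies to multiplication by $1_{(s,\infty)}$ on $\cH$. By Lemma \ref{back}, it also applies to $\cU_s^*/C$. Together with $\|\eta\|_B\le C\|g\|$, this gives
\begin{equation}\label{r2}
[\cL^*g]+\|\cL^*g\|_B\le C[g].
\end{equation}

\textbf{Step 3. The forward operator.} Differentiating the linear equation \eqref{aug} gives
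\[
\partial_s^lY=\cL\,\partial_s^lw+\cU_s\big(\bC_lY(s)+\bD_lw(s)\big).
\]
By \eqref{U}, the last term has $B$-norm at most $C(\|Y\|_B+\|w\|_B)$. Lemma \ref{lin} bounds $\|Y\|_B$, so
\begin{equation}\label{r3}
[X^0+\cS v]\le C(1+[v]+\|v\|_B).
\end{equation}

\textbf{Step 4. Conclusion.} Let $X_0=0$, $v_{(k)}=-\cR^{-1}\cS^*\phi(X_k)$ and $X_{k+1}=X^0+\cS v_{(k)}$. By \eqref{r1}, \eqref{r2} and \eqref{r3}, $\|v_{(k)}\|_B\le C^{k+1}$. By contraction, $\|v_{(k)}-v^*\|\le C\kappa^k$. Lemma \ref{besov}(ii) gives
\[
\|v^*-\Pi_hv^*\|\le C\kappa^k+C^{k+2}h^{1/4}.
\]
Choose the largest $k$ with $C^k\le h^{-1/8}$.
\end{proof}

\subsection{Sampling the Linear-Quadratic Subproblem}

Put $\Psi_k=I+h\bA+\sum_l\bC_l\Delta_kW_l$ and $\Phi_{j,k}=\Psi_{j-1}\cdots\Psi_k$, with $\Phi_{k,k}=I$. Let $M=\lceil C'h^{-1}\log(1/h)\rceil$, where $C'$ is a sufficiently large constant. For an adapted sequence $z=(z_k)_{k\ge0}$, define
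\[
(\cG_hz)(t)=\sum_{k\ge0,\ j-M<k\le j}\Phi_{j,k}z_k\qquad(t\in I_j).
\]
For $v\in\cH$, define the sequence $\cN_hv$ by $(\cN_hv)_0=0$ and
\[
(\cN_hv)_{k+1}=\bB\,\E_k\int_{I_k}\iota v\,dt+\sum_l\bD_l\int_{I_k}\iota v\,dW_l.
\]
Finally, put $\cS_h=(I,I)\cG_h\cN_h$.

\begin{lemma}\label{euler}
Let $h\le c$, and let $Y$ solve \eqref{aug} with $w=\iota v$ and $Y(0)=y$. Let $z_0=y$ and $z_k=(\cN_hv)_k$ for $k\ge1$. Then $\|Y-\cG_hz\|\le C\sqrt h\,(|y|+\|v\|)$. In particular, $\|\cS-\cS_h\|\le C\sqrt h$.
\end{lemma}

\begin{proof}
Normalize $|y|+\|v\|=1$. We have $Y(t_{k+1})=\Psi_kY(t_k)+z_{k+1}+\alpha_k+\beta_k$, where
\[
\alpha_k=\bA\int_{I_k}(Y-Y(t_k))dt,\qquad
\beta_k=\sum_l\bC_l\int_{I_k}(Y-Y(t_k))dW_l+\bB(I-\E_k)\int_{I_k}w\,dt.
\]
Here $\E_k\beta_k=0$, and $\sum_k\E(h^{-1}|\alpha_k|^2+|\beta_k|^2)\le Ch$ by Lemma \ref{lin}.

Write $|a|_\Sigma^2=\ip{\Sigma a}{a}$. Equation \eqref{lyap} gives $\E|\Psi_ka|_\Sigma^2\le(1-ch)|a|_\Sigma^2$ for small $h$. Let $\tilde Y_j=\sum_{k\le j}\Phi_{j,k}z_k$ and $e_j=Y(t_j)-\tilde Y_j$. In the cross term between $\Psi_ke_k$ and $\beta_k$, we may replace $\Psi_k$ by $\Psi_k-I$, which contributes a factor $C\sqrt h$. Young's inequality then gives, with a smaller $c$,
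\[
\E|e_{k+1}|_\Sigma^2\le(1-ch)\E|e_k|_\Sigma^2+C\,\E\big(h^{-1}|\alpha_k|^2+|\beta_k|^2\big).
\]
Summing over $k$ yields $h\sum_k\E|e_k|^2\le Ch$. The terms of $\tilde Y_j$ omitted in $\cG_h$ add up to $\Phi_{j,j-M}\tilde Y_{j-M}$. Its second moment is at most $C(1-ch)^M\E|\tilde Y_{j-M}|^2\le Ch\,\E|\tilde Y_{j-M}|^2$.
\end{proof}

Call an operator depending on $h\le c$ \emph{tame} if its norm is at most $h^{-C}$ and, for each $\delta\in(0,1)$, it has a sampler of accuracy $\delta$ and size at most $(h\delta)^{-C}$. Sums and products of a bounded number of tame operators are tame. The operator $\E$ is tame, by averaging over independent paths.

\begin{proposition}\label{tame}
The operators $\cG_h$, $\Pi_h\cR^{-1}\cS_h^*$ and $\cS_h\Pi_h\cR^{-1}\cS_h^*$ are tame. Under \eqref{iso}, so is $\cS_h\cR^{-1}\cS_h^*$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Random weights.} Let $a$ be a random matrix that depends only on the increments of $W$ after $t_k$. Suppose that $\E|a|^2\le b^2$ and $\E|az|^4\le b^4|z|^4$ for all vectors $z$. Put $a_\Gamma=a1_{\{|a|\le\Gamma\}}$. The Cauchy--Schwarz and Markov inequalities give
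\[
\E|(a-a_\Gamma)z|^2\le b^3\Gamma^{-1}|z|^2.
\]
Thus truncation changes the map $z\mapsto az$ on $L^2(\mathcal F_{t_k})$, and its adjoint $g\mapsto\E_k[a^\top g]$, by at most $(b^3/\Gamma)^{1/2}$ in operator norm. The test $|a|\le\Gamma$ is a semidefiniteness test and takes cubic arithmetic cost.

Averaging $a_\Gamma^\top g$ over $N$ independent continuations of $\omega|_{[0,t_k]}$ estimates $\E_k[a_\Gamma^\top g]$ with mean-square error at most $\Gamma^2\E|g|^2/N$. Both maps are therefore sampled to accuracy $\delta$ with $\Gamma$ and $N$ polynomial in $b$ and $1/\delta$. This applies in particular to $a=1$ and $a=\Delta_kW_l$.

\textbf{Step 2. The operators $\cG_h$ and $\cG_h^*$.} We claim that Step 1 applies to $a=\Phi_{j,k}$, $0\le j-k\le M$, with $b=h^{-C}$. The fourth-moment bound follows from $\E|\Psi_kz|^4\le(1+Ch)|z|^4$.

For the spectral norm, first suppose that $(j-k)h\le1$. Put $\bC_0=\bA$ and $W_0(t)=t$, and expand the product $\Phi_{j,k}$. For a word $\nu\in\{0,\dots,r\}^q$, the coefficient of $\bC_{\nu_q}\cdots\bC_{\nu_1}$ is the scalar
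\[
s_\nu(j)=\sum_{k\le i_1<\dots<i_q<j}\Delta_{i_1}W_{\nu_1}\cdots\Delta_{i_q}W_{\nu_q}.
\]
Appending a letter $l$ gives $\E s_{\nu l}(j)^2\le h\sum_{k\le i<j}\E s_\nu(i)^2$. This is orthogonality for $l\ge1$ and Cauchy--Schwarz for $l=0$. Hence $\E s_\nu(j)^2\le h^q\binom{j-k}q\le1/q!$, and
\[
(\E|\Phi_{j,k}|^2)^{1/2}\le\sum_{q\ge0}\frac{((r+1)\max_l|\bC_l|)^q}{\sqrt{q!}}\le C.
\]
Independence over unit time intervals gives $\E|\Phi_{j,k}|^2\le C^{1+Mh}\le h^{-C}$ for $j-k\le M$. This proves the claim.

The operator $\cG_h$ is a sum of $M$ shifted multiplications by these matrices. With $U$ uniform on $[0,1]$ and independent of $W$,
\[
(\cG_h^*g)_k=h\sum_{k\le j<k+M}\E_k\big[\Phi_{j,k}^\top g(t_j+hU)\big].
\]
Sample each term to accuracy $\delta/M$ by Step 1, drawing $U$ together with the continuation. For fixed $j-k$, the squared errors sum over $k$. Thus $\cG_h$ and $\cG_h^*$ are tame.

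\textbf{Step 3. The middle factor.} Let $z$ be an adapted sequence, and write
\[
\eta:=z_{k+1}=\E_k\eta+\sum_l\int_{I_k}\zeta_l\,dW_l.
\]
Then $\cN_h^*z=\iota^*(\bB^\top\E_k\eta+\sum_l\bD_l^\top\zeta_l)$ on $I_k$. The projection $\Pi_h$ replaces $\zeta_l$ by $h^{-1}\E_k[\eta\Delta_kW_l]$. On step processes, $\cN_h$ involves only $\E$, constant matrices and multiplication by $\Delta_kW_l$. By Step 1, $\Pi_h\cR^{-1}\cN_h^*$ and $\cN_h\Pi_h\cR^{-1}\cN_h^*$ are tame. With Step 2, this proves the first assertion.

For the second, note that
\[
\iota\cR^{-1}\iota^*=\diag\big(R(P)^{-1},0\big)+\diag\big({-R(P)^{-1}},\hat R(P)^{-1}\big)\E.
\]
In $(\cN_h\cR^{-1}\cN_h^*z)_{k+1}$, every term containing $\bB$ or $\bB^\top$ is of the kind already treated. Two kinds of terms remain. The first is
\begin{equation}\label{transform}
\sum_{l,l'}\diag\big(D_lR(P)^{-1}D_{l'}^\top,0\big)\int_{I_k}\zeta_{l'}\,dW_l.
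\end{equation}
Under \eqref{iso} it equals $\diag(M_0,0)(\eta-\E_k\eta)$, which is tame.

The others are constant matrices times $\int_{I_k}\E\zeta_{l'}\,dW_l$. Let $W'$ be an independent Brownian motion. For $0<\rho<1$, let $W^\rho$ have the same increments as $W'$, except that
\[
dW^\rho_{l'}=\rho\,dW_l+\sqrt{1-\rho^2}\,dW'_{l'}\quad\text{on }I_k.
\]
Then $W^\rho$ is a Brownian motion. By Mehler's formula \cite[Section 1.4]{Nu}, the average of $\eta(W^\rho)$ over $W'$ is $\sum_q\rho^q\eta_q$. The $\eta_q$ are orthogonal, $\sum_q\|\eta_q\|^2\le\|\eta\|^2$, and
\[
\eta_0=\E\eta,\qquad\eta_1=\int_{I_k}\E\zeta_{l'}\,dW_l.
\]
Subtracting $\E\eta$ and dividing by $\rho$ therefore gives $\eta_1$ up to an error $\rho\|\eta\|$. Take $\rho=\delta/2$ and estimate both averages with $C\delta^{-4}$ samples. This shows that these terms are tame as well.
\end{proof}

\subsection{Convergence Analysis of the Iterative Sequences}

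\begin{theorem}\label{main}
Assume (H1)--(H3), and let the stabilizing solutions of \eqref{are} for $\lambda=0,\pm\mu$ be given. For every $\eps\in(0,1/2]$, a randomized algorithm provides a number $\tilde V$ and randomized processes $\tilde X,\tilde u,\tilde v_1,\tilde v_2$ such that
\[
\E|\tilde V-V|+\tn{\tilde X-X^*}+\tn{\tilde u-u^*}+\sum_{i=1}^2\tn{\tilde v_i-v_i^\circ}\le\eps.
\]
The number of operations needed to compute $\tilde V$, or to evaluate these processes at any $(t,\omega)$, is at most
\begin{itemize}
\item[(a)] $\exp(C\log^2(1/\eps))$ in general;
\item[(b)] $\eps^{-C}$ under \eqref{iso}, and in particular when $r=1$.
\end{itemize}
The constant $C$ depends only on $\Lambda$ and $r$.
\end{theorem}

\begin{proof}
It suffices to obtain error $C\eps$ for small $\eps$.

\textbf{Step 1. Perturbed iterations.} Put $\mathbb K=\cE\cK\cE^*$ and $\cT(Z)=Z^0-\mathbb K\nabla f(Z)$. The map $\cT$ is $C$-Lipschitz and takes values in the range of $\cE$. Moreover, $\cT(\cE X)=\cE(X^0-\cK\phi(X))$. Hence $\cT^j$ is $C\kappa^j$-Lipschitz, and its fixed point is $Z^*$. If $Z_0=0$ and $Z_{j+1}=\cT(Z_j)+\xi_j$, telescoping gives
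\begin{equation}\label{pert}
\tn{Z_k-Z^*}\le C\kappa^k+C\sum_{j<k}\kappa^{k-1-j}\tn{\xi_j}.
\end{equation}
By Lemma \ref{euler} and Proposition \ref{tame}, $Z^0$ can be approximated to any accuracy $\delta\le1$ by a process of size at most $(2/\delta)^C$.

\textbf{Step 2. The general case.} Replace $\mathbb K$ by $\mathbb K_h=\cE\cK_h\cE^*$, and call the resulting map $\cT_h$. By Proposition \ref{gap}, Step 1 also applies to $\cT_h$ and its fixed point $Z^h$. Proposition \ref{reg} gives
\[
\|\cT_h(Z^*)-Z^*\|=\|\cE\cS(I-\Pi_h)v^*\|\le Ch^c,
\]
so $\|Z^h-Z^*\|\le Ch^c$.

By Lemma \ref{euler} and Proposition \ref{tame}, $\mathbb K_h$ has a sampler of accuracy $C\sqrt h$ and size $h^{-C}$. Take independent copies $\tilde{\mathbb K}_j$ and a $\sqrt h$-approximation $\tilde Z^0$ of $Z^0$. Define
\[
Z_0=0,\qquad Z_{j+1}=\tilde Z^0-\tilde{\mathbb K}_j\nabla f(Z_j).
\]
Then $\tn{\xi_j}\le C\sqrt h\,(1+\tn{Z_j})$. For small $h$, induction in \eqref{pert} first gives $\tn{Z_j}\le C$, and then $\tn{Z_k-Z^*}\le C(\kappa^k+h^c)$. The size of $Z_k$ is at most $h^{-Ck}$. Taking both $k$ and $\log(1/h)$ of order $\log(1/\eps)$ gives error $\eps$ and size $\exp(C\log^2(1/\eps))$.

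\textbf{Step 3. The case \eqref{iso}.} Now $\mathbb K$ itself has samplers of any accuracy $\delta\le1$ and size $(2/\delta)^C$. Indeed, apply Proposition \ref{tame} to $\cS_h\cR^{-1}\cS_h^*$ with $h$ of order $\delta^2$.

Put $\theta=(1+\kappa)/2\ge3/4$, and let $a>0$ be chosen below. Let $\tilde{\mathbb K}_{k,j}$ be independent samplers of accuracy $a4^{j-k}$, and let $\tilde Z^0_k$ approximate $Z^0$ to accuracy $\theta^k$. Define
\begin{equation}\label{mlp}
Z_0=0,\qquad Z_{k+1}=\tilde Z_k^0-\sum_{j=1}^k\tilde{\mathbb K}_{k,j}\big(\nabla f(Z_j)-\nabla f(Z_{j-1})\big).
\end{equation}
Each $Z_j$ keeps the same seed wherever it occurs. Write $e_j=\tn{Z_j-Z^*}$. Since $\nabla f(Z_0)=0$, the perturbation in Step 1 satisfies
\[
\tn{\xi_k}\le\theta^k+a\Lambda\sum_{j=1}^k4^{j-k}(e_j+e_{j-1}).
\]
Suppose that $e_j\le C_*\theta^j$ for $j\le k$. As $4\theta\ge3$, we get $\tn{\xi_j}\le(1+CaC_*)\theta^j$ for $j\le k$. By \eqref{pert},
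\[
e_{k+1}\le C''(1+aC_*)\theta^{k+1},
\]
where $C''\ge\max(1,e_0)$ does not depend on $a$ or $C_*$. Taking $C_*=2C''$ and $a=1/C_*$ closes the induction.

The sizes $N_k$ of $Z_k$ satisfy $N_0=1$ and
\[
N_{k+1}\le C^{k+1}+\sum_{j\le k}C^{k+1-j}N_j.
\]
Hence $N_k\le(3C)^k$. Taking $k$ of order $\log(1/\eps)$ gives error $\eps$ and size $\eps^{-C}$.

\textbf{Step 4. Strategies and value.} In either case we have a process $\tilde Z$ with $\tn{\tilde Z-Z^*}\le\eps$, whose size $N$ satisfies the claimed bound. Choose $h$ of order $\eps^C$. By Proposition \ref{reg} and Lemma \ref{euler},
\[
\tn{v^*+\Pi_h\cR^{-1}\cS_h^*\cE^*\nabla f(\tilde Z)}\le C\eps.
\]
The operator here is tame, so one more independent sampler approximates $v^*$. The processes $X^*$, $u^*$ and $v_i^\circ$ are pointwise linear functions of $Z^*$ and $v^*$.

In \eqref{value}, replace $Z^*$ by $\tilde Z$ and $Z^0$ by an $\eps$-approximation. By Cauchy--Schwarz, the mean absolute change is at most $C\eps$. After enlarging $N$ by a power of $1/\eps$, the new integrand is bounded by $CN^2$ and vanishes for $t>N$. For fixed seeds, plain Monte Carlo with $CN^6\eps^{-2}$ independent points $(t,\omega)$ estimates its integral to accuracy $\eps$. Both cost bounds are preserved.
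\end{proof}

\section{An Example with Two Brownian Motions}\label{ex}

Condition \eqref{iso} was used only to simplify the martingale transform \eqref{transform}. We now show that this transform is an obstacle for every algorithm. In this section all constants are absolute.

\begin{theorem}\label{lower}
There is $c>0$ with the following property. For every sufficiently small $\eps$, there are coefficients in \eqref{state}--\eqref{pay} and an initial state, with $r=2$ and $n,m\le1/\eps$, such that:
\begin{itemize}
\item[(i)] There are no mean-field terms, and Player 1 does not affect the state. Assumptions (H1)--(H3) hold with $\mu=1$ and $\Lambda=2$ for every Borel $f(t,x)$ with $f(t,0)=0$, $f_x(t,0)=0$ and $f_x(t,\cdot)$ Lipschitz with constant $1/2$.
\item[(ii)] Every randomized algorithm that achieves $\E|\tilde V-V|\le\eps$ for all such $f$ makes at least $\exp(c\log^2(1/\eps))$ queries in the worst case.
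\end{itemize}
\end{theorem}

The optimal state will extract the $W_1$-part of a martingale encoded in the payoff. Finding that part takes of order $N$ evaluations of the martingale. Each evaluation is hidden behind another problem of the same kind, and there are $k$ levels. The signal shrinks by only a constant factor per level, while the work grows by a factor of order $N$.

\begin{proof}
Let $k\ge1$, $N=2^{k+2}$ and $d=C_dkN$, where $C_d$ is a large integer. Put $l(i)=1$ for odd $i$ and $l(i)=2$ for even $i$.

\textbf{Step 1. The dynamics.} The state consists of scalars $y_0,y_1,y_2$, blocks $x_1,\dots,x_k\in\R^d$, and a block $x_{k+1}\in\R^{kN}$. It solves
\begin{align*}
dy_0&=-y_0\,dt,& dy_l&=-y_l\,dt+y_0\,dW_l\quad(l=1,2),\\
dx_j&=-x_j\,dt+u^j\,dW_1\quad(j\le k),& dx_{k+1,i}&=-x_{k+1,i}\,dt+u^{k+1}_i\,dW_{l(i)}.
\end{align*}
Initially $y_0=1$ and all other coordinates vanish, so $y_l=e^{-t}W_l$ for $l=1,2$. Player 2 chooses $u_2=(u^1,\dots,u^{k+1})$, and Player 1 chooses a scalar $u_1$. Let $J_0=\|u_2\|^2-\|u_1\|^2$.

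For $|\lambda|\le1$, system \eqref{are} has the diagonal solution $P^\lambda=\hat P^\lambda$ with entry $\lambda$ for $y_0$ and $\lambda/2$ elsewhere. Its gains vanish, $R_{22}(P^\lambda)=(1+\lambda/2)I$, and $|\Sigma^\lambda|=3/2$. This proves (i). The payoff is strongly convex in $u_2$, and $V$ is its minimum with $u_1=0$.

The operator $\cK$ acts coordinatewise and vanishes on the $y$-coordinates. Consider a controlled coordinate driven by $W_l$. Let $\psi$ have bounded time support, and write $\int_0^\infty e^{-t}\psi\,dt=\text{const}+\sum_{l'}\int_0^\infty\zeta_{l'}\,dW_{l'}$. The It\^o isometry gives
\begin{equation}\label{Kex}
(\cK\psi)(t)=e^{-t}\int_0^te^{2s}\zeta_l(s)\,dW_l(s).
\end{equation}

\textbf{Step 2. A random tree.} To each word $\alpha$ in the letters $\pm1$ of length less than $kN$, attach an independent Gaussian vector $e_\alpha\sim\mathcal N(0,I_d/d)$. Write $\alpha|i$ for the prefix of length $i$. A \emph{node of depth $j$}, $0\le j\le k$, is a word of length $jN$. Its \emph{children} are its extensions by $N$ letters, and nodes of depth $k$ are \emph{leaves}. For a node of depth $j\ge1$, put
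\[
p(\alpha)=\frac1{\sqrt N}\sum_{(j-1)N<i\le jN}\alpha_ie_{\alpha|i-1},\qquad
q(\alpha)=\frac1{\sqrt N}\sum_{\substack{(j-1)N<i\le jN\\ i\text{ odd}}}\alpha_ie_{\alpha|i-1}.
\]
We say that the vectors in these sums \emph{belong} to the parent of $\alpha$. Each vector belongs to exactly one node. Define the \emph{key sets}
\[
\cQ_\alpha=\{q(\alpha'):\alpha'\text{ a child of }\alpha\}\ \text{ for a non-leaf},\qquad
\cQ_\alpha=\{z\in\R^{kN}:\alpha_iz_i\ge1\text{ for all }i\}\ \text{ for a leaf}.
\]
Let $\mathfrak G$ be the event that all $|p(\alpha)|,|q(\alpha)|\le2$, and that key sets of the same depth are at distance at least $1/2$ from each other and from the origin. We have $p(\alpha)\sim\mathcal N(0,I_d/d)$ and $q(\alpha)\sim\mathcal N(0,I_d/(2d))$, with independence for different parents. There are at most $2^{kN+1}$ nodes. Chi-square tail bounds therefore give $\mathbb P(\mathfrak G)\ge3/4$ for large $C_d$.

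We shall need the following fact.
\begin{quote}
$(*)$ Given $p(\alpha')$ for at most $N/4$ children $\alpha'$ of a node, the vector $q(\alpha)$ of any child $\alpha$ is Gaussian with covariance $\varrho I_d/d$, where $\varrho\ge1/8$.
\end{quote}
Here $\varrho$ is the squared distance of the coefficient vector of $q(\alpha)$ from the span of those of the $p(\alpha')$. Keep only the $N$ coordinates of the vectors $\alpha_ie_{\alpha|i-1}$ in $p(\alpha)$. Up to the factor $N^{-1/2}$, the vector of $q(\alpha)$ becomes $(1,0,1,0,\dots)$. That of $p(\alpha')$ becomes $(1,\dots,1,-1,0,\dots,0)$, or $(1,\dots,1)$ if $\alpha'=\alpha$. Group the coordinates into $N/2$ consecutive pairs. Each $p(\alpha')$ has equal entries in all pairs but at most one. Every vector in the span thus has equal entries in at least $N/4$ pairs. Each such pair contributes at least $1/(2N)$ to the squared distance, which proves $(*)$.

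\textbf{Step 3. The payoff.} For each node choose $\chi_\alpha$ with values in $[0,1]$, equal to $1$ on $\cQ_\alpha$ and to $0$ where $\dist(\cdot,\cQ_\alpha)\ge1/5$. Its gradient can be made bounded and Lipschitz with absolute constants. Indeed, the Lasry--Lions regularization \cite{LL} approximates a bounded $1$-Lipschitz function on a Hilbert space, within $1/20$, by a $1$-Lipschitz function whose gradient has an absolute Lipschitz constant. Apply it to $\min(\dist(\cdot,\cQ_\alpha),1)$ and compose with a smooth step function.

Let $\beta\in(0,1/2)$ be a small absolute constant, and let $c_1\in(0,1/4)$ be chosen afterwards. Set
\[
\tau=c_1\beta^k,\qquad\ell=\frac\tau{kN},\qquad a=\frac{\tau^2\ell^{3/2}}{14kN},\qquad a_j=\beta^{k+1-j}a\quad(0\le j\le k+1),
\]
and $c_0=\int_1^2e^{-2t}dt$. Choose a smooth $\sigma:\R\to\R$ with $\sigma(s)=s$ for $|s|\le5$, $|\sigma'|\le1$, $|\sigma''|\le\beta$ and $|\sigma|\le C/\beta$. For a sign $b=\pm1$ and $z=(z_1,\dots,z_{k+1})$, let $g=\sum_\alpha g_\alpha$, where the sum is over all nodes and
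\begin{align*}
g_\varnothing(z)&=b\,a_0^2\,\chi_\varnothing(z_1/a_1),\\
g_\alpha(z)&=-c_0^{-1}a_j^2\,\chi_\alpha(z_{j+1}/a_{j+1})\,\sigma\big(\ip{p(\alpha)}{z_j}/a_j\big)\qquad(\alpha\text{ of depth }j\ge1).
\end{align*}
On $\mathfrak G$, each $\nabla g_\alpha$ is $C\beta$-Lipschitz, and terms of the same depth have separated supports. Different depths of the same parity involve disjoint blocks of variables. Thus $\nabla g$ is $C\beta$-Lipschitz, and we fix $\beta$ so that this constant is at most $1/2$. Also, $g$ vanishes near the origin.

Let $G_i$ be the nonnegative tent function on $[(i-1)\ell,i\ell]$ with slopes $\pm1/4$. Define
\[
f=\begin{cases}
e^{2t}\sum_{i=1}^{kN}G_i'(t)\,y_{l(i)}\,x_{k+1,i},&0\le t<\tau,\\
e^{-2t}g(e^tx_1,\dots,e^tx_{k+1}),&1\le t\le2,\\
0,&\text{otherwise},
\end{cases}
\]
where $G_i'$ is the right derivative. On $\mathfrak G$, this $f$ belongs to the class in (i).

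\textbf{Step 4. The value detects $b$.} Fix a realization of the vectors in $\mathfrak G$. Put
\[
\gamma_i=\int_0^\tau e^{2s}G_i(s)\,dW_{l(i)}(s),\qquad\xi_i=\operatorname{sign}\gamma_i,\qquad\xi^j=(\xi_1,\dots,\xi_{jN}).
\]
Each $\gamma_i$ is Gaussian with variance at least $\ell^3/192$. Hence the event $\Omega_0=\{|\gamma_i|\ge a\text{ for all }i\}$ has probability at least $1-\tau^2$.

The sign $\xi_i$ is a centered function of the increments of $W_{l(i)}$ on the $i$-th interval. It is therefore a stochastic integral against $W_{l(i)}$ over that interval. Consequently, the $W_1$-part of the martingale representation of $p(\xi^j)$ is exactly $q(\xi^j)$.

Let $\check X$ have the same $y$-coordinates as $X^0$, and put
\[
\check x_j(t)=e^{-t}a_j\E[q(\xi^j)\mid\mathcal F_t]\quad(j\le k),\qquad
\check x_{k+1,i}(t)=e^{-t}\E[\gamma_i\mid\mathcal F_t].
\]
Since $\int G_i'W_{l(i)}dt=-\int G_i\,dW_{l(i)}$, formula \eqref{Kex} shows that the part of $f$ on $[0,\tau)$ contributes exactly $\check x_{k+1}$ to $-\cK\phi(\check X)$.

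On $[1,2]$, the argument of $g$ is $\check z=(a_1q(\xi^1),\dots,a_kq(\xi^k),\gamma)$. On $\Omega_0$, the cutoffs of $\varnothing,\xi^1,\dots,\xi^k$ equal $1$ and have zero gradient, while all others vanish. As $|\ip{p(\xi^j)}{q(\xi^j)}|\le4$, we obtain
\[
c_0\nabla g(\check z)=-\big(a_1p(\xi^1),\dots,a_kp(\xi^k),0\big).
\]
Outside $\Omega_0$, this formula has an error of at most $Ca$. Now apply \eqref{Kex}, using $e^{2s}-1\le C\tau$ on $[0,\tau]$. It gives $\|\check X-X^0+\cK\phi(\check X)\|\le Ca\tau$. The fixed-point map is a $\frac12$-contraction, so
\[
\|X^*-\check X\|\le Ca\tau\qquad\text{for }b=\pm1.
\]

Let $V_b$ be the value for the sign $b$. Use the optimal control for $b=1$ as a competitor for $b=-1$. Since $\chi_\varnothing(e^t\check x_1/a_1)=1$ on $[1,2]$ and $a\tau/a_1=c_1$,
\begin{equation}\label{sep}
V_1-V_{-1}\ge4a_0^2\,\E\int_1^2e^{-2t}\chi_\varnothing(e^tx_1^*/a_1)\,dt\ge4a_0^2(c_0-Cc_1)\ge2c_0a_0^2,
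\end{equation}
provided $c_1$ is small enough.

\textbf{Step 5. Few queries do not detect $b$.} Consider an algorithm making at most $(N/4)^k=2^{k^2}$ queries, and fix its seed. The vectors $e_\alpha$ are now random. Only queries with $t\in[1,2]$ carry information, and these are queries of $(g,\nabla g)$.

We simulate the algorithm as follows. A query $z$ first \emph{opens} the leaf given by the signs of $z_{k+1}$, with a fixed rule for zero entries. Any other node opens as soon as more than $N/4$ of its children are open. When $\alpha$ opens, we reveal all vectors belonging to $\alpha$, together with $p(\alpha)$, or with $b$ if $\alpha$ is the root. These data determine $g_\alpha$. The query is answered using the sum of $g_\alpha$ over the open nodes only.

Opening the root requires more than $(N/4)^k$ open leaves. Hence the root stays closed, and the simulated run does not depend on $b$.

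On $\mathfrak G$, a simulated answer is correct unless
\[
\dist(z_{j+1}/a_{j+1},\cQ_\alpha)<1/5
\]
for some closed node $\alpha$ of depth $j<k$. The revealed data are adaptively chosen linear combinations of Gaussian vectors. The conditional law given the history is therefore the Gaussian law conditioned on these combinations, and the query point is determined by that history. The vectors belonging to a closed node have been observed only through $p(\alpha')$ for at most $N/4$ children. By $(*)$, each point of its key set lies in the given ball of radius $1/5$ with conditional probability at most
\[
\mathbb P(\chi_d^2\le8d/25)\le e^{-cd},
\]
where $\chi_d^2$ is a chi-square variable. A union bound over all queries and nodes gives total probability at most $2^{k^2}2^{kN+1}e^{-cd}\le1/4$ for large $C_d$.

Thus, with probability at least $1/2$, the event $\mathfrak G$ holds and the true runs for $b=1$ and $b=-1$ have the same output. Average over the seed and use \eqref{sep}. Some instance in the class then has $\E|\tilde V-V|\ge c_0a_0^2/2$.

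Finally, there is an absolute $C>1$ such that $c_0a_0^2/2>C^{-k}$ and $m\le n=3+kN+kd\le C^k$ for all $k\ge1$. Taking $k=\lfloor\log(1/\eps)/\log C\rfloor$ proves (ii).
\end{proof}

Unused Brownian motions may be added, and $\Lambda$ may be increased. Theorems \ref{main} and \ref{lower} therefore show that, for each fixed $r\ge2$ and $\Lambda\ge2$, the worst-case query complexity of the value under (H1)--(H3), over all dimensions, is $\exp(\Theta(\log^2(1/\eps)))$ as $\eps\to0$. For $r=1$ it is at most polynomial in $1/\eps$.

\begin{remark}
The condition $L<\mu$ cannot be relaxed by any constant factor. Take $\dot X=-X+u_2$ in $\R^n$, $X(0)=0$ and $J_0=\|u_2\|^2-\|u_1\|^2$. Then (H1) holds for every $\mu<1$, with $P^\lambda=\hat P^\lambda=(\sqrt{1+\lambda}-1)I$. For a unit vector $e$ and $\delta>0$, consider
\[
f_0(x)=-\tfrac12|x|^2,\qquad f_e(x)=f_0(x)-\delta\big(\ip ex-\tfrac12|x|\big)_+^2.
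\]
Their gradients are $(1+C\delta)$-Lipschitz. With $u_1=0$, we have $J_{f_0}=\|\dot X\|^2$, whose infimum is $0$. Large, slowly varying nonnegative multiples of $e$ show that $\inf J_{f_e}=-\infty$. For uniformly random $e$, a fixed query distinguishes $f_e$ from $f_0$ with probability at most $e^{-n/8}$. Just outside the Riccati range, even deciding whether the value is finite thus takes exponentially many queries in $n$.
\end{remark}

\end{document}
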